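# A Berry–Esseen theorem at the optimal rate for principal components from the halfspace depth covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Depth Covariance Matrix (DCM) weights spatial signs by a function of data depth, and its eigenvectors give robust principal components. Majumdar (2015) stated a central limit theorem for it, without a rate. We study the DCM computed from sample halfspace depths and an estimated center, for a class of elliptical distributions that includes the normal and $t$ families. We show that its bias from depth estimation is a pure change of scale. Once this is removed, the DCM is linear up to an error $O_P(1/n)$ in every dimension $p\ge3$. Its eigenvectors and explained variance proportions then satisfy a Berry–Esseen bound of order $n^{-1/2}$ over all convex sets, with no bias correction. This order is optimal for the class of statistics considered. For $p=2$ both bounds hold with an extra factor $\sqrt{\log n}$. The limiting covariance contains a term missing from the earlier statement, and we prove that this term cannot be dropped.

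## 1 Introduction

A common way to make principal components robust is to compute them from the Sign Covariance Matrix (SCM), which uses only the directions of the centered observations (Locantore et al., 1999; Visuri et al., 2000). The SCM is asymptotically normal when the center is estimated (Dürre et al., 2014), but it is asymptotically inadmissible (Magyar and Tyler, 2014). Some radial information can be recovered by weighting the signs. Raymaekers and Rousseeuw (2019) use functions of Euclidean distance as weights. Majumdar (2015) uses functions of data depth, and calls the result the Depth Covariance Matrix (DCM).

The main result of Majumdar (2015), Theorem 4.2 there, asserts that the sample DCM has the same normal limit as it would if the population depth and center were known. The same limit appears in Majumdar and Chatterjee (2019, Theorem 3.3). For other depth-weighted estimators, however, it is known that estimating the depth contributes to the limit: see Dümbgen (1992), Massé (2004), Zuo et al. (2004) and, closest to our setting, Zuo and Cui (2005). The DCM needs a correction of the same kind, and we claim no novelty for its form. These works are first-order results. We know of no published rate of normal approximation for the DCM, or for other scatter estimators weighted by halfspace depth.

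In this paper we obtain the optimal rate. The difficulty is that sample halfspace depth is the minimum of a step function. This is a cube root problem in the sense of Kim and Pollard (1990), so one expects a linearization error of order $n^{-2/3}$ at each point. Adding these errors in absolute value leaves $n^{-1/6}$ on the scale of the central limit theorem.

We prove that the errors cancel. Their mean multiplies the DCM by a scalar, which does not affect principal components. Their fluctuations average down to order $1/n$, because the error at a point is essentially determined by the observations in a thin wedge, and two observations rarely lie in the same wedge. Our geometric estimate is modeled on the overlap argument of Córdoba (1977). Turning small overlap into small variance is an idea that goes back to Hoeffding (1948); see also Madiman and Barron (2007). The last step uses an inequality of Shao and Zhang (2022).

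Section 2 gives the assumptions, and Section 3 defines the DCM and finds its mean. Section 4 contains the expansion, the Berry–Esseen theorem and its optimality. Section 5 compares our limiting variance with the one stated earlier, and Section 6 lists what remains open. Appendix A proves the main estimate on sample depth, and Appendix B contains the other proofs.

## 2 Preliminaries

### 2.1 Elliptical distributions and spatial signs

Fix $p\ge2$ and let $n\ge6$. We observe $X_i=\mu+\Sigma^{1/2}Z_i$, $i=1,\dots,n$, where $\Sigma$ is positive definite and the $Z_i$ are independent copies of a vector $Z$ with density $f(|z|)$. Here $|\cdot|$ is the Euclidean or Frobenius norm. Write $P$ for the law of $Z$ and $P_n$ for the empirical law of the $Z_i$. We assume:

**(E)** *Regular generator*: $f:[0,\infty)\to(0,\infty)$ is nonincreasing, is continuously differentiable on $(0,\infty)$, and for some $C_0$ satisfies
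$$(1+s)^{p+1}f(s)\le C_0(1+r)^{p+1}f(r)\quad(s\ge r),\qquad r|f'(r)|\le C_0f(r)\log\{3+1/f(r)\}.$$

This holds for normal distributions and their finite scale mixtures, for power exponential distributions, and for $t$ distributions with at least one degree of freedom. In particular, $X_i$ need not have a mean.

The spatial sign is $S(x)=x/|x|$, with $S(0)=0$. Put
$$SS(x;\mu)=S(x-\mu)S(x-\mu)^T,\qquad q(z)=SS(\Sigma^{1/2}z;0).$$
The SCM is $\Sigma_S=Eq(Z)$. It has the eigenvectors of $\Sigma$, and its eigenvalues have the same order and multiplicities as those of $\Sigma$ (Dürre et al., 2016).

### 2.2 Halfspace depth and weights

For a unit vector $u$ let $H_{x,u}=\{y:u^T(y-x)\ge0\}$, and let $H_x=H_{x,x/|x|}$. Halfspace depth (Tukey, 1975) is affine invariant, so we may compute it in the $Z$ coordinates. Its sample and population versions are
$$D_n(x)=\min_uP_n(H_{x,u}),\qquad D(x)=P(H_x)=\int_{|x|}^\infty g(s)\,ds .$$
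Here $g$ is the density of one coordinate of $Z$. It is bounded, positive and nonincreasing on $[0,\infty)$.

The DCM uses a weight $w=h^2$, where $h$ turns depth into outlyingness. We assume:

**(W)** *Smooth weight*: $w:[0,1]\to[0,\infty)$ is twice continuously differentiable and $w(0)>0$. If $p=2$, then also $w(1/2)=0$.

The choice $h(d)=1/2-d$ of Majumdar (2015) satisfies (W) in every dimension. For $p=2$, condition (W) forces $w'(1/2)=0$, and hence
$$w(D(x))\le C|x|^2,\qquad |w'(D(x))|\le C|x|. \tag{1}$$
Conditions (E) and (W) are in force throughout. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.3 Estimators of location

Let
$$\eta=n^{-1/2}+\sup_H|P_n(H)-P(H)|,$$
where the supremum is over closed halfspaces. Then $E\eta^4\le Cn^{-2}$, by (A.1) below. A rate of normal approximation needs some control of the tails of the location estimator $\hat\mu_n$. We use:

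**(L)** *Location error*: for some $C_1$ and all $n$, $\Pr(|\hat\mu_n-\mu|>C_1\eta)\le C_1n^{-1/2}$.

**Lemma 2.1.** *The spatial median, the coordinatewise median and any maximizer of the sample halfspace depth satisfy (L).*

## 3 The depth covariance matrix and its mean

The sample and population DCM are
$$\hat S^D=\frac1n\sum_{i=1}^nw(D_n(Z_i))\,SS(X_i;\hat\mu_n),\qquad S^D=E[w(D(Z))q(Z)].$$
Note that $D_n(Z_i)$ is the depth of $X_i$ in the observed sample. Since $|Z|$ and $Z/|Z|$ are independent, $S^D=\alpha\Sigma_S$ with $\alpha=Ew(D(Z))>0$. This proportionality survives the use of sample depths.

**Theorem 3.1.** *Let $\tilde S$ be the sample DCM with $\mu$ in place of $\hat\mu_n$, and let $\alpha_n=Ew(D_n(Z_1))$. Then $E\tilde S=\alpha_n\Sigma_S$ and $|\alpha_n-\alpha|\le Cn^{-2/3}$.*

## 4 Asymptotic results

### 4.1 The sample DCM

Put $\phi(x)=w'(D(x))q(x)$ and define $\Psi=\Psi_1+\Psi_2$ by
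$$\Psi_1(z)=w(D(z))q(z)-S^D,\qquad \Psi_2(z)=\int\phi(x)\{1_{H_x}(z)-D(x)\}\,dP(x). \tag{2}$$
Both functions are bounded and have mean zero. The second one accounts for estimation of the depth. Let
$$\ell_n=1\quad\text{if }p\ge3,\qquad \ell_n=\sqrt{\log n}\quad\text{if }p=2 .$$

**Lemma 4.1.** *If $\sqrt n(\hat\mu_n-\mu)=O_P(1)$, then*
$$\hat S^D=\alpha_n\Sigma_S+\frac1n\sum_{i=1}^n\Psi(Z_i)+O_P\!\left(\frac{\ell_n}{n}\right).$$
*In particular, $\sqrt n\,\mathrm{vec}(\hat S^D-S^D)$ converges in law to $N(0,\mathrm{Var}\,\mathrm{vec}\,\Psi(Z))$.*

For $p\ge3$ the remainder has the order that one finds for a smooth function of sample means. A bound in probability does not by itself give a Berry–Esseen theorem, but our proof also controls how the remainder reacts to a change in one observation.

For a random vector $T$ and a law $Q$ on $\mathbb R^d$, write
$$d_c(T,Q)=\sup_{\mathcal C}|\Pr(T\in\mathcal C)-Q(\mathcal C)|,$$
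where the supremum is over convex Borel sets. Our main result is the following.

**Theorem 4.2.** *Assume (E), (W) and (L). Let $\Phi$ be a measurable map from symmetric matrices to $\mathbb R^d$ that is twice continuously differentiable near $S^D$. Let $\dot\Phi$ be its derivative at $S^D$, and let $V_\Phi=\mathrm{Var}\,\dot\Phi[\Psi(Z)]$.*

*(a) If $V_\Phi$ is nonsingular, then*
$$d_c\Big(\sqrt n\{\Phi(\hat S^D)-\Phi(\alpha_n\Sigma_S)\},\,N_d(0,V_\Phi)\Big)\le\frac{C\ell_n}{\sqrt n}.$$

*(b) If $\Phi(sM)=\Phi(M)$ for all $s>0$ and $\dot\Phi$ is onto, then $V_\Phi$ is nonsingular and*
$$d_c\Big(\sqrt n\{\Phi(\hat S^D)-\Phi(S^D)\},\,N_d(0,V_\Phi)\Big)\le\frac{C\ell_n}{\sqrt n}.$$

### 4.2 Eigenvectors and eigenvalues

In this subsection we assume (L), and that $\Sigma$ has distinct eigenvalues. Let $\lambda_1>\dots>\lambda_p$ be the eigenvalues of $S^D$. The corresponding unit eigenvectors $\gamma_1,\dots,\gamma_p$ are the principal axes of $\Sigma$. Let $\hat\lambda_j,\hat\gamma_j$ be the same quantities for $\hat S^D$, with signs chosen so that $\gamma_j^T\hat\gamma_j\ge0$. Write $\Psi_{jk}=\gamma_j^T\Psi(Z)\gamma_k$.

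**Corollary 4.3.** *The vector with coordinates*
$$\sqrt n\,\gamma_k^T\hat\gamma_j\quad(j<k),\qquad \sqrt n\left(\frac{\hat\lambda_j}{\operatorname{tr}\hat S^D}-\frac{\lambda_j}{\alpha}\right)\quad(j<p)$$
*is within $d_c$-distance $C\ell_n/\sqrt n$ of a nonsingular centered normal law. Under this law the eigenvector coordinates are independent of each other and of the eigenvalue coordinates, and have variances*
$$\frac{E\Psi_{jk}^2}{(\lambda_j-\lambda_k)^2}. \tag{3}$$
*The eigenvalue coordinates have the covariance matrix of $\big(\Psi_{jj}/\alpha-\lambda_j\operatorname{tr}\Psi(Z)/\alpha^2\big)_{j<p}$.*

The order $n^{-1/2}$ in Theorem 4.2 cannot be improved for any of these distributions, weights or location estimators. To state this, let $\rho=\lambda_1/\lambda_2$ and $\hat\rho=\hat\lambda_1/\hat\lambda_2$, with $\hat\rho=1$ if $\hat\lambda_2=0$. Theorem 4.2(b) applies to both
$$T=\sqrt n(\hat\rho/\rho-1)\quad\text{and}\quad T'=\sqrt n(1-\rho/\hat\rho),$$
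and gives the same limit $Q=N(0,\sigma^2)$.

**Theorem 4.4.** *There is $c>0$ such that $d_c(T,Q)+d_c(T',Q)\ge cn^{-1/2}$ for all $n$.*

## 5 Robustness and efficiency properties

The influence function $\Psi$ in Lemma 4.1 is bounded, so the additional term $\Psi_2$ preserves the local robustness of the DCM. It does change the efficiency. The covariance stated by Majumdar (2015) is that of $\Psi_1$ alone.

**Theorem 5.1.** *Let $w(d)=(1/2-d)^2$. For every $p\ge2$, every $f$ satisfying (E), and every diagonal $\Sigma$ sufficiently close to $I_p$, each off-diagonal entry of $\Psi(Z)$ has strictly smaller variance than the same entry of $\Psi_1(Z)$.*

Normal distributions satisfy the hypotheses of Lemma 4.1, Theorem 4.2 and, for distinct eigenvalues, Corollary 4.4 of Majumdar (2015). Those statements are therefore incorrect as written. Near sphericity, (3) shows that the halfspace DCM estimates eigenvectors more efficiently than they predict.

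## 6 Conclusion

Sample halfspace depth is not a smooth statistic. Even so, for $p\ge3$ the principal components of the DCM are approximated by their normal limit at the classical rate $n^{-1/2}$.

Our results concern halfspace depth, fixed dimension, and elliptical laws satisfying (E). We do not know whether the factor $\sqrt{\log n}$ is needed when $p=2$. Projection depth based on the median and the median absolute deviation is not covered, since our argument uses the fact that halfspace depth is a minimum of counts.

# Appendix

## A The nonlinear part of sample depth

For $x\ne0$ write $v=x/|x|$. For a finite list of points $\omega$, put
$$N(u;x,\omega)=\sum_{z\in\omega}\{1_{H_{x,u}}(z)-1_{H_x}(z)\},\qquad R_t(x,\omega)=\min_{\angle(u,v)\le t}N(u;x,\omega).$$
Let $R(x,\omega)$ be the minimum over all unit vectors $u$. If $\omega_i$ is the sample without $Z_i$, then
$$D_n(Z_i)=P_n(H_{Z_i})+R(Z_i,\omega_i)/n .$$
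Define
$$U=\frac1n\sum_{i=1}^n\phi(Z_i)R(Z_i,\omega_i).$$
A superscript $(j)$ on a statistic means that $Z_j$ has been replaced by an independent copy.

**Theorem A.1.** *We have $|EU|\le Cn^{1/3}$ and $E|U-U^{(j)}|^2\le C\ell_n^2/n$. Consequently $E|U-EU|^2\le C\ell_n^2$.*

The last claim follows from the second by the inequality of Efron and Stein (1981), $E|U-EU|^2\le\frac12\sum_jE|U-U^{(j)}|^2$. We work entry by entry. Thus in this appendix $q$ is scalar, $|q|\le1$, and $q$ is smooth on the unit sphere.

We use the following case of Theorem 2.14.1 of van der Vaart and Wellner (1996), which applies because halfspaces form a VC class. Fix a set $H_0$, and take a family of closed halfspaces $H$ such that every $1_H-1_{H_0}$ vanishes outside a set $B$. Let $M$ be the supremum over this family of $k|(P_k-P)(1_H-1_{H_0})|$. Then
$$EM^2\le CkP(B),\qquad EM^4\le C\{1+kP(B)\}^2. \tag{A.1}$$
Since $EN(u;x,\omega)\ge0$ and $R\le0$, this gives $ER(x,\omega)^2\le Cn$ for samples of size at most $n$.

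### A.1 Shells and wedges

Divide $\mathbb R^p\setminus\{0\}$ into shells $A=\{r\le|x|<r'\}$. The inner shells have boundary radii $2^{-k}$, $k\ge0$. The outer shells have boundary radii $r_k$, where $r_0=1$ and $f(r_k)=2^{-k}f(1)$. By (E), $r_{k+1}\le Cr_k$. So on every shell $|x|$ is comparable to $r$ and $f(|x|)$ is comparable to $f(r)$.

To a shell we attach the quantities
$$a=\min(r,1),\quad b=\max(r,1),\quad m=b^pf(r),\quad L=\log\{3+1/f(r)\},$$
$$\nu=P(A),\quad \bar w=\sup_A|w'(D)|,\quad \delta=(na^2m)^{-1/3},\quad \varepsilon_A^2=\bar w^2\nu m\delta^3=\frac{\bar w^2\nu}{na^2}.$$
We have $m\le C$ and $\nu\le Ca^pm$. Constants never depend on the shell. The symbol $\lesssim$ means inequality up to a factor $CL^J$, with $J$ a constant.

On the $k$th outer shell, $L\le C(k+1)$ and $m\le C2^{-k/(p+1)}$, because $f(r)\le C(1+r)^{-p-1}$. On an inner shell, $L\le C$ and $\bar w\nu^{1/2}/a\le Ca^{1/2}$, where for $p=2$ we use (1). Hence for every $J$,
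$$\sum_AL^J\varepsilon_A\le C_Jn^{-1/2}. \tag{A.2}$$

Fix a shell. Let $t_0=c_0/L$ for a small constant $c_0\le1/2$. Sums over $t$ run through $t_0,t_0/2,t_0/4,\dots$. For $x\in A$ define the wedge
$$W(x,t)=\{y:|v^T(y-x)|\le|y-x|\sin t\}.$$
It is the union of the boundaries of the halfspaces $H_{x,u}$ with $\angle(u,v)\le t$. In particular, its points have norm at least $|x|\cos t$.

The derivative bound in (E) shows that $\log(3+1/f)$ changes by at most a constant factor when its argument doubles. Integrating the same bound then shows that $f(|x|\cos t_0)$ and $f(|x|+b/L)$ are comparable to $f(r)$. With the first part of (E), this gives
$$f(|y|)\le Cf(r)(1+|y-x|/b)^{-p-1}\qquad\text{whenever }|y|\ge|x|\cos t_0 . \tag{A.3}$$
Integrating in polar coordinates about $x$, and taking $c_0$ small, we get
$$P(|Z|\ge|x|\cos t_0)\le Cm,\qquad P(W(x,t))\le Cmt\le\tfrac12 . \tag{A.4}$$

Integrating the density over a disc of radius $b/L$ in the boundary of $H_x$ gives $b^{p-1}f(r)\lesssim g(|x|)$. Also $sg(s)\le1/2$ by monotonicity. So for $\theta=\angle(u,v)\le t_0$,
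$$am\theta^2\lesssim P(H_{x,u})-P(H_x)=\int_{|x|\cos\theta}^{|x|}g(s)\,ds\le\theta^2 . \tag{A.5}$$

Let $B_t(x)$ be the set of $\omega$ such that $N(u;x,\omega)\le1$ for some $u$ with $t/2<\angle(u,v)\le t$. Define $B_*(x)$ in the same way with $\angle(u,v)>t_0$. Put $\pi_t=\min\{1,(\delta/t)^6\}$.

**Lemma A.2.** *For $x\in A$ and a sample $\omega$ from $P$ of size between $n-3$ and $n$,*
$$\Pr B_t(x)\lesssim\pi_t,\qquad \Pr B_*(x)\lesssim\delta^3,\qquad E|R_{t_0}(x,\omega)|\lesssim nam\delta^2 .$$

*Proof.* Let $M_t=\sup_{\angle(u,v)\le t}|N-EN|$. The summands vanish outside $W(x,t)$. On $B_t(x)$, (A.5) gives $namt^2\lesssim1+M_t$. If $t\ge\delta$ then $nmt\ge1$, so (A.1), (A.4) and Markov's inequality give
$$\Pr B_t(x)\lesssim\frac{(nmt)^2}{(namt^2)^4}=(\delta/t)^6 .$$
For $t<\delta$ there is nothing to prove.

If $\angle(u,v)>t_0$, then $H_{x,u}$ contains $H'_u=\{y:u^Ty\ge|x|\cos t_0\}$. By (A.5), $am\lesssim P(H_u')-P(H_x)$. By (A.4), all the functions $1_{H'_u}-1_{H_x}$ vanish outside one set of probability at most $Cm$. We may assume $\delta\le1$, so that $nm\ge1$. Then (A.1) gives $\Pr B_*(x)\lesssim nm/(nam)^2=\delta^3$.

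Finally, $|R_{t_0}|\le\sum_tM_t1_{B_t(x)}$. By the Cauchy–Schwarz inequality,
$$E|R_{t_0}|\lesssim\sum_t(nmt\pi_t)^{1/2}\le C(nm\delta)^{1/2}=Cnam\delta^2.\qquad\square$$

### A.2 Adding one observation

Write $\partial_yR_t(x,\omega)=R_t(x,\omega\cup y)-R_t(x,\omega)$, and likewise for $R$. Let $K_t$ be the intersection of all the halfspaces $H_{x,u}$ that attain the minimum defining $R_t(x,\omega)$. It is a convex cone with apex $x$. Counts are integers, so adding $y$ raises the minimal count exactly when $y\in K_t$. Therefore
$$\partial_yR_t(x,\omega)=1_{K_t}(y)-1_{H_x}(y).$$

Put
$$\xi_t(x,y,\omega)=\partial_y(R_t-R_{t/2})(x,\omega)=1_{K_t}(y)-1_{K_{t/2}}(y).$$
Then $\partial_yR_{t_0}=\sum_t\xi_t$ for $y$ off the boundary of $H_x$. We shall use two properties.

(i) The function $\xi_t$ vanishes if $y\notin W(x,t)$. It does not change when points outside $W(x,t)$ are added to $\omega$ or removed from it.

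(ii) If $\omega\notin B_t(x)$, then $\xi_t(x,y,\omega)=\xi_t(x,y,\omega\cup z)=0$ for all $y,z$.

Property (i) holds because points outside the wedge contribute zero to $N(u)$ when $\angle(u,v)\le t$. For (ii), adding two points leaves $N(u)\ge0=N(v)$ for $t/2<\angle(u,v)\le t$, so that $R_t=R_{t/2}$. The same argument gives (ii) for $\partial_y(R-R_{t_0})$, with $B_*(x)$ in place of $B_t(x)$.

For a sample $\omega$ of size $k=n-2$, define
$$I(y,\omega)=\int_A\phi(x)\,\partial_yR_{t_0}(x,\omega)\,dP(x).$$
We bound its mean and its variance in turn.

**Lemma A.3.** $\displaystyle\int\{EI(y,\omega)\}^2\,dP(y)\lesssim\varepsilon_A^2$.

*Proof.* Fix a radius $s$ in the shell. Let $x=sv$, with $v$ uniform on the sphere and independent of $\omega$, and put
$$\kappa(y)=E[q(v)\,\partial_yR_{t_0}(sv,\omega)].$$
We show that $\int|\kappa|\,dP\lesssim\delta^2$ and $\sup|\kappa|\lesssim\delta$. Then $\int\kappa^2dP\lesssim\delta^3$. Minkowski's inequality in $s$ bounds the integral in the lemma by $\lesssim\bar w^2\nu^2\delta^3\le C\varepsilon_A^2$.

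*The integral bound.* The function $N$ is integer valued and upper semicontinuous in $u$. Its minimizers in the cap $\angle(u,v)\le t_0$ therefore form a relatively open set. Draw $\hat u$ uniformly from this set, and put
$$\theta=\angle(\hat u,v),\qquad \hat H=H_{x,\hat u}=\{y:\hat u^Ty\ge s\cos\theta\}.$$
Lemma A.2 gives $E\theta^2\lesssim\sum_tt^2\pi_t\le C\delta^2$.

The law of $(v,\hat u)$ is orthogonally invariant. Thus $\hat u$ is uniform. Moreover, given $(\hat u,\theta)$, we have $v=\hat u\cos\theta+e\sin\theta$ with $e\perp\hat u$ a symmetrically distributed unit vector. Taylor's formula gives $|E[q(v)\mid\hat u,\theta]-q(\hat u)|\le C\theta^2$. Since $v$ and $\hat u$ have the same law,
$$\kappa(y)=E[\{q(v)-q(\hat u)\}1_{\hat H}(y)]+E[q(\hat u)1\{s\cos\theta\le\hat u^Ty<s\}]-E[q(v)1_{\hat H\setminus K_{t_0}}(y)].$$
The first two terms have $L^1(P)$ norm at most $CE\theta^2$, using (A.5) for the second. The third comes from ties between minimizers. Its $L^1(P)$ norm is at most
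$$EP(\hat H)-EP(K_{t_0})\le E\theta^2+D(x)-EP(K_{t_0}).$$

Let $e_j$ be the mean of $R_{t_0}$ for a sample of size $j$. Then $D(x)-EP(K_{t_0})=e_k-e_{k+1}$. For a list $\omega'$ of $k+1$ points,
$$kN(u;x,\omega')=\sum_{z\in\omega'}N(u;x,\omega'\setminus z).$$
Taking minima and expectations gives $ke_{k+1}\ge(k+1)e_k$. Hence $e_k-e_{k+1}\le|e_k|/k\lesssim\delta^2$, by Lemma A.2.

*The uniform bound.* If $y\in W(sv,t)$, then $s\cos t\le u^Ty\le s$ for some $u$ within angle $t$ of $v$. For $0\le\vartheta\le\pi/2$ we have $\cos(\vartheta+t)\le\cos\vartheta\cos t$. So $\angle(y,u)$ lies in an interval of length at most $t$ that is determined by $|y|$, $s$ and $t$. Hence $\angle(y,v)$ lies in a fixed interval of length at most $3t$, an event of probability at most $Ct$. By (i) and (ii),
$$|\kappa(y)|\le\sum_tE|\xi_t(sv,y,\omega)|\lesssim\sum_tt\pi_t\le C\delta.\qquad\square$$

For the variance we need to know how often two points share a wedge. Put
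$$\Omega_t(y,y')=P\{x'\in A:\ y,y'\in W(x',t)\}.$$
Let $\Lambda_t=1$ if $p\ge3$, and $\Lambda_t=\log(4/t)$ if $p=2$.

**Lemma A.4.** *For each $x\in A$ and each $t$ there is a Hilbert seminorm $\|\cdot\|_x$, on functions that are constant along open rays from $x$, with two properties. Indicators of convex cones with apex $x$ have seminorm at most $C$. For every $y'$,*
$$\int_{W(x,t)}\chi(y)^2\,\Omega_t(y,y')\,dP(y)\le Cm^2t^3\Lambda_t\|\chi\|_x^2 .$$

*Proof.* Write $y=x+b\,e\tan\beta$, with $|e|=1$ and $0\le\beta<\pi/2$. Let $\bar y=(e\sin\beta,\cos\beta)$, a unit vector in $\mathbb R^{p+1}$. Define $e',\beta',\bar y'$ in the same way from $y'$.

Parametrize $x'\in A$ by $v'=x'/|x'|$ and $\sigma=(x^Tv'-|x'|)/b$. Then $|\sigma|\le C$, and on $A$ the measure $P$ has density at most $Cm$ with respect to $dv'\,d\sigma$. The condition $y\in W(x',t)$ implies $|\bar y^T(v',\sigma)|\le Ct$.

So if $y,y'\in W(x',t)$, the multiples of $(v',\sigma)$ by factors in $[1,2]$ lie in a fixed ball, and in two slabs of width $Ct$ with normals $\bar y$ and $\bar y'$. Comparing volumes gives
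$$\Omega_t(y,y')\le\frac{Cmt^2}{t+\sin\angle(\bar y,\bar y')}.$$

Put $\varrho(e)=\sin\angle(e,e')$. We have $|\bar y^T\bar y'|\le\cos(\beta-\beta')$. Also, the distance from $\bar y$ to $\mathbb R\bar y'$ is at least the distance from $e\sin\beta$ to $\mathbb Re'$. Hence
$$\sin\angle(\bar y,\bar y')\ge\max\{|\sin(\beta-\beta')|,\ \varrho(e)\sin\beta\}.$$
The denominator above is therefore at least $c\{t+\varrho(e)+|\beta-\beta'|\}\sin\beta$. By (A.3), $dP(y)\le Cm\sin^{p-1}\!\beta\,d\beta\,de$ on the wedge. Integrating over $\beta$ bounds the integral in the lemma by
$$Cm^2t^2\int_{|v^Te|\le\sin t}\chi(x+e)^2\log\frac4{t+\varrho(e)}\,de . \tag{A.6}$$

Identify $v^\perp$ with $\mathbb R^{p-1}$. Every direction $e$ in (A.6) is a positive multiple of $\tau+tsv$, where $\tau$ lies on the boundary of the cube $[-1,1]^{p-1}$ and $|s|\le2\sqrt p$. In these coordinates $de\le Ct\,d\tau\,ds$. Regard $\chi$ as a function of $(\tau,s)$.

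If $p=2$, then $\tau=\pm1$. Take $\|\chi\|_x^2=\sum_\tau\int\chi^2ds$ and bound the logarithm by $\Lambda_t$. Both properties follow.

If $p\ge3$, choose on each face of the cube one free coordinate $\tau_1\in[-1,1]$. Let $\hat\chi_l$, $l\in\mathbb Z$, be the Fourier coefficients of $\chi$ in $\tau_1$. Define $\|\chi\|_x^2$ by integrating
$$\sum_l(1+|l|)^{2/3}|\hat\chi_l|^2$$
over the remaining coordinates and summing over the faces. As $\tau_1$ varies, the point $x+\tau+tsv$ moves along a line, which meets a convex cone in an interval. For the indicator of such a cone we get $|\hat\chi_l|\le C/(1+|l|)$, and hence $\|\chi\|_x\le C$.

As $\tau_1$ varies, $e$ moves along an arc of a great circle with speed bounded above and below. So the set of $\tau_1$ with $\varrho(e)\le\epsilon$ has length at most $C\epsilon$. It follows that $\int\log^2(4/\varrho)\,d\tau_1\le C$. The Cauchy–Schwarz, Hausdorff–Young and Hölder inequalities now give
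$$\int\chi^2\log\frac4\varrho\,d\tau_1\le C\Big(\int\chi^4d\tau_1\Big)^{1/2}\le C\Big(\sum_l|\hat\chi_l|^{4/3}\Big)^{3/2}\le C\sum_l(1+|l|)^{2/3}|\hat\chi_l|^2 .$$
Inserting this in (A.6) completes the proof. $\square$

**Lemma A.5.** $\displaystyle\int\mathrm{Var}\,I(y,\omega)\,dP(y)\lesssim\ell_n^2\varepsilon_A^2$.

*Proof.* Write $I=\sum_tI_t$, where $I_t(y,\omega)=\int_A\phi(x)\xi_t(x,y,\omega)\,dP(x)$. Fix $t$. Let $\omega=(Z_1,\dots,Z_k)$, let $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$, and put
$$\chi_{x,j}(y)=E[\xi_t(x,y,\omega)-\xi_t(x,y,\omega\setminus Z_j)\mid\mathcal F_j].$$
By (i), this vanishes unless both $y$ and $Z_j$ lie in $W(x,t)$. The martingale differences of $\xi_t(x,\cdot,\omega)$ are $d_{x,j}=\chi_{x,j}-E[\chi_{x,j}\mid\mathcal F_{j-1}]$.

Since $P(W(x,t))\le1/2$, the Cauchy–Schwarz inequality gives
$$E\big\|E[\chi_{x,j}\mid\mathcal F_{j-1}]\big\|_x^2\le\tfrac12E\|\chi_{x,j}\|_x^2 .$$
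By orthogonality, property (ii) and the first part of Lemma A.4,
$$\sum_jE\|\chi_{x,j}\|_x^2\le2\sum_jE\|d_{x,j}\|_x^2\le2E\|\xi_t(x,\cdot,\omega)\|_x^2\le C\Pr B_t(x). \tag{A.7}$$

Next use the martingale decomposition of $I_t$, and then the Cauchy–Schwarz inequality in $x$:
$$\mathrm{Var}\,I_t(y,\omega)\le\sum_jE\Big(\int_A\phi(x)\chi_{x,j}(y)\,dP(x)\Big)^2\le\bar w^2\sum_jE\Big[\Omega_t(y,Z_j)\int_A\chi_{x,j}(y)^2\,dP(x)\Big].$$
Integrate over $y$, and apply Lemma A.4 with $y'=Z_j$ and then (A.7). The result is
$$\int\mathrm{Var}\,I_t(y,\omega)\,dP(y)\lesssim\bar w^2\nu m^2t^3\Lambda_t\pi_t .$$
Since $\delta\ge cn^{-1/3}$, we have $\Lambda_t\le C\ell_n^2+\log_+(\delta/t)$. Hence $\sum_t(t^3\Lambda_t\pi_t)^{1/2}\le C\ell_n\delta^{3/2}$, and Minkowski's inequality finishes the proof. $\square$

### A.3 Proof of Theorem A.1

*The mean.* We have $|R-R_{t_0}|\le|R|1_{B_*(x)}$. By Lemma A.2 and the Cauchy–Schwarz inequality, for $x\in A$,
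$$E|R(x,\omega_1)|\lesssim nam\delta^2+(n\delta^3)^{1/2}=(nm/a)^{1/3}+a^{-1}m^{-1/2}.$$
Since $\nu\le Cm$, the shell contributes $\lesssim n^{1/3}\bar w\nu^{1/2}/a=n^{5/6}\varepsilon_A$ to $|EU|$. The first claim follows from (A.2).

*Reduction of the second claim.* By symmetry take $j=n$. Put $Y=Z_n$, and let $\omega_i'$ be the sample without $Z_i$ and $Y$. The statistic $U'=n^{-1}\sum_{i<n}\phi(Z_i)R(Z_i,\omega_i')$ does not involve $Y$. It therefore suffices to bound the $L^2$ norm of
$$U-U'=\frac1n\phi(Y)R(Y,\omega_n)+\frac1n\sum_{i<n}\phi(Z_i)\,\partial_YR(Z_i,\omega_i').$$
The first term has $L^2$ norm at most $Cn^{-1/2}$. In view of (A.2), it remains to prove for each shell that
$$\Big\|\frac1n\sum_{i<n}\phi_A(Z_i)\,\partial_YR(Z_i,\omega_i')\Big\|_{L^2}\lesssim\ell_n\varepsilon_A,\qquad\phi_A=\phi1_A . \tag{A.8}$$
We split $R$ into $R-R_{t_0}$ and $R_{t_0}$. Write $\omega_0=(Z_3,\dots,Z_{n-1})$.

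*The part $R-R_{t_0}$.* Each summand has second moment at most $C\bar w^2\nu$. The product of the first two summands vanishes unless $Z_1,Z_2\in A$ and $\omega_0\in B_*(Z_1)$. By exchangeability, the second moment of this part is
$$\lesssim\bar w^2(\nu/n+\nu^2\delta^3)\le C\varepsilon_A^2 .$$

*The part $R_{t_0}$.* Let $E_i$ denote integration over $Z_i$ alone. This part equals
$$\frac1n\sum_{i<n}I(Y,\omega_i')+\sum_t\frac1n\sum_{i<n}G_{t,i},\qquad G_{t,i}=(1-E_i)\big[\phi_A(Z_i)\xi_t(Z_i,Y,\omega_i')\big].$$
Lemmas A.3 and A.5 bound the first term as required. For the second, (i) and (A.4) give $EG_{t,1}^2\le C\bar w^2\nu mt$.

To bound the covariances, put
$$J_1=\phi_A(Z_1)\{\xi_t(Z_1,Y,\omega_0\cup Z_2)-\xi_t(Z_1,Y,\omega_0)\},$$
and define $J_2$ by exchanging $Z_1$ and $Z_2$. The orthogonal projection $(1-E_1)(1-E_2)$ annihilates every function that does not depend on both $Z_1$ and $Z_2$. Hence
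$$EG_{t,1}G_{t,2}=E[J_1J_2]-E[J_1E_1J_2]-E[J_2E_2J_1]+E[J_1E_1E_2J_2]. \tag{A.9}$$

Now $J_1$ vanishes unless $Z_1\in A$, both $Y$ and $Z_2$ lie in $W(Z_1,t)$, and $\omega_0\in B_t(Z_1)$. So
$$E|J_1|\lesssim\bar w\nu(mt)^2\pi_t,\qquad |E_2J_1|\le C\bar wmt,$$
and the same bounds hold with the indices exchanged. Each of the last three terms of (A.9) is thus $\lesssim\bar w^2\nu mt^3\pi_t$ in absolute value.

If $J_1J_2\ne0$, then each of $Z_1,Z_2$ lies in the wedge of the other. This implies
$$|Z_1-Z_2|^2\le|Z_1^T(Z_1-Z_2)|+|Z_2^T(Z_1-Z_2)|\le t(|Z_1|+|Z_2|)\,|Z_1-Z_2| .$$
So $Z_2$ lies in $A$ and within distance $Cbt$ of $Z_1$. Given $Z_1$, this has probability at most $Cmt^p\le Cmt^2$. The conditions on $Y$ and $\omega_0$ contribute a further factor $\lesssim mt\pi_t$. Hence also $E|J_1J_2|\lesssim\bar w^2\nu mt^3\pi_t$.

Combining these bounds,
$$\sum_t\Big\|\frac1n\sum_{i<n}G_{t,i}\Big\|_{L^2}\lesssim\bar w(\nu m)^{1/2}\sum_t\Big(\frac tn+t^3\pi_t\Big)^{1/2}\le C\varepsilon_A .$$
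This proves (A.8) and the theorem. $\square$

## B Proofs

**Proof of Lemma 2.1.** Since $\Pr(\eta>c)\le Cn^{-2}$, it suffices to show that $\min(1,|\hat\mu_n-\mu|)\le C\eta$ almost surely.

For a deepest point, put $\tau=\Sigma^{-1/2}(\hat\mu_n-\mu)$. Then $D(\tau)\ge D_n(0)-\eta\ge1/2-2\eta$, whereas $1/2-D(\tau)\ge c\min(1,|\tau|)$. The same argument in dimension one applies to each coordinatewise median.

For the spatial median, use the identity $S(x)=c_p\int u\,\mathrm{sign}(u^Tx)\,du$, where the integral is over the unit sphere. It shows that the sample and population means of $S(X-y)$ differ by at most $C\eta$, uniformly in $y$. At $y=\hat\mu_n$ the sample mean has norm at most $1/n$, because the observations are distinct. For $y=\mu+se$ with $|e|=1$ and $s>0$, the identity gives
$$-e^TES(X-y)=c_p\int|u^Te|\,\Pr\{|u^T(X-\mu)|<s|u^Te|\}\,du\ge c\min(1,s).$$
Together these facts give the claim. $\square$

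**Proof of Theorem 3.1.** By orthogonal invariance, $E[w(D_n(Z_1))\mid Z_1]$ depends only on $|Z_1|$, which is independent of $q(Z_1)$. Hence $E\tilde S=\alpha_n\Sigma_S$.

Since $|D_n-D|\le\eta$, Taylor's formula for $w$ gives
$$\tilde S=S^D+P_n\Psi+\frac{U+U_0}n+O(\eta^2), \tag{B.1}$$
with a nonrandom constant in the remainder. Here
$$U_0=\frac1n\sum_{i,j}\big[\phi(Z_i)\{1_{H_{Z_i}}(Z_j)-D(Z_i)\}-\Psi_2(Z_j)\big].$$
The kernel in brackets is bounded and integrates to zero in each argument. It follows that $|EU_0|\le C$, $E|U_0-EU_0|^2\le C$ and $E|U_0-U_0^{(j)}|^2\le C/n$. Now take expectations and traces in (B.1), and use Theorem A.1 and $\operatorname{tr}\Sigma_S=1$. $\square$

**Proof of Lemma 4.1.** Let $\bar U=U+U_0-E(U+U_0)$. By Theorem A.1,
$$E|\bar U|^2\le C\ell_n^2,\qquad E|\bar U-\bar U^{(j)}|^2\le C\ell_n^2/n . \tag{B.2}$$
Subtract from (B.1) its expectation. Since $E\eta^2\le C/n\le C\eta^2$, we obtain
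$$|\tilde S-\alpha_n\Sigma_S-P_n\Psi|\le|\bar U|/n+C\eta^2 . \tag{B.3}$$

With $\tau=\Sigma^{-1/2}(\hat\mu_n-\mu)$, we have $\hat S^D-\tilde S=P_n[w(D_n)\{q(\cdot-\tau)-q\}]$. The function $q$ is bounded, homogeneous of degree zero, and smooth away from the origin. Treating $|\tau|\le|z|/2$ and $|\tau|>|z|/2$ separately, we find
$$|q(z-\tau)-q(z)|\le C\min\Big(1,\frac{|\tau|}{|z|}\Big),\qquad|q(z-\tau)-q(z)+\nabla q(z)\tau|\le C\frac{|\tau|^2}{|z|^2}.$$

Put $\beta=|P_n[w(D)\nabla q]|$. Let $Q_n=1+n^{-1}\sum_i|Z_i|^{-2}$ if $p\ge3$, and $Q_n=1$ if $p=2$. We always have $|w(D_n)-w(D)|\le C\eta$. For $p=2$, (1) improves this to $C\eta(|z|+\eta)$, and also gives $w(D(z))\le C|z|^2$. In both cases it follows that
$$|\hat S^D-\tilde S|\le|\tau|\beta+CQ_n(\eta^2+|\tau|^2),\qquad\beta\le CQ_n . \tag{B.4}$$

The function $w(D)\nabla q$ is odd. It is square integrable, because $E|Z|^{-2}<\infty$ for $p\ge3$ and by (1) for $p=2$. Hence
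$$E\beta^2\le C/n,\qquad E|\beta-\beta^{(j)}|^2\le C/n^2 . \tag{B.5}$$
Since $EQ_n\le C$, the expansion follows from (B.2)–(B.5). Theorem 3.1 and the central limit theorem then give the limit law. $\square$

**Proof of Theorem 4.2.** We use Corollary 2.2 of Shao and Zhang (2022), which reads as follows. Let $T$ be an $\mathbb R^d$-valued function of independent $Z_1,\dots,Z_n$. Let $T_0=\sum_i\psi_i$, where $\psi_i$ is a centered function of $Z_i$ and $\mathrm{Var}\,T_0=I_d$. Suppose that $\Delta\ge|T-T_0|1_{\mathcal O}$ for an event $\mathcal O$, and that $\Delta^{(i)}$ is independent of $Z_i$. Then
$$d_c(T,N_d(0,I_d))\le259\sqrt d\sum_iE|\psi_i|^3+2E[|T_0|\Delta]+2\sum_iE\big[|\psi_i||\Delta-\Delta^{(i)}|\big]+\Pr(\mathcal O^c). \tag{B.6}$$

(a) Take
$$T=\sqrt n\,V_\Phi^{-1/2}\{\Phi(\hat S^D)-\Phi(\alpha_n\Sigma_S)\},\qquad \psi_i=n^{-1/2}V_\Phi^{-1/2}\dot\Phi[\Psi(Z_i)].$$
Then $|\psi_i|\le Cn^{-1/2}$ and $E|T_0|^4\le C$. Put $\zeta=\eta+|P_n\Psi_1|$, so that $E\zeta^4\le Cn^{-2}$ and $|\zeta-\zeta^{(i)}|\le C/n$. For a large constant $C_2$ and a small constant $c_1$, let
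$$\mathcal O=\{|\hat\mu_n-\mu|\le C_1\eta,\ Q_n\le C_2,\ \zeta\le c_1\}.$$

We claim that $\Pr(\mathcal O^c)\le Cn^{-1/2}$. Only the condition on $Q_n$ for $p\ge3$ needs an argument. The probability that some $|Z_i|<n^{-1/2}$ is at most $Cn^{1-p/2}$. The variables $|Z_i|^{-2}1\{|Z_i|\ge n^{-1/2}\}$ have bounded mean, and variance at most $C\sqrt n$. Chebyshev's inequality now proves the claim.

On $\mathcal O$, both $\hat S^D$ and $\alpha_n\Sigma_S$ are within $C\zeta$ of $S^D$. This follows from $|\tilde S-S^D|\le C\zeta$, (B.4) and Theorem 3.1. Taylor's formula for $\Phi$, together with (B.3) and (B.4), gives
$$|T-T_0|1_{\mathcal O}\le\Delta:=C\sqrt n\,(\zeta^2+\zeta\beta)+Cn^{-1/2}|\bar U| .$$
By Hölder's inequality, (B.2) and (B.5), $E[|T_0|\Delta]\le C\ell_n/\sqrt n$. Moreover,
$$|\Delta-\Delta^{(i)}|\le C\sqrt n\Big\{\frac{\zeta+\zeta^{(i)}+\beta}{n}+\zeta^{(i)}|\beta-\beta^{(i)}|\Big\}+\frac C{\sqrt n}|\bar U-\bar U^{(i)}| .$$
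By the same bounds, the right side has expectation at most $C\ell_n/n$. Every term of (B.6) is therefore at most $C\ell_n/\sqrt n$. Invertible linear maps preserve $d_c$, so (a) follows.

(b) Scale invariance gives $\Phi(\alpha_n\Sigma_S)=\Phi(S^D)$ for all large $n$, and the remaining $n$ are absorbed in $C$. So we only need to show that $V_\Phi$ is nonsingular.

Since $\dot\Phi$ is onto, a nontrivial linear combination of its coordinates has the form $M\mapsto\operatorname{tr}(BM)$, with $B\ne0$ symmetric. Scale invariance gives $\operatorname{tr}(B\Sigma_S)=0$. Thus $q_B=\operatorname{tr}(Bq)$ is even, has mean zero on the sphere, and is nonzero almost everywhere. For a unit vector $v$, dominated convergence in (2) gives
$$\lim_{s\to\infty}\operatorname{tr}\{B\Psi(sv)\}=w(0)q_B(v)+\int_{v^Tx>0}w'(D(x))q_B(x)\,dP(x)=w(0)q_B(v).$$
Since $w(0)>0$ and $f>0$, the centered variable $\operatorname{tr}\{B\Psi(Z)\}$ is not almost surely zero. $\square$

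**Proof of Corollary 4.3.** The statistics in the corollary are scale invariant and smooth near $S^D$. Their derivatives in the direction $M$ are
$$\frac{\gamma_k^TM\gamma_j}{\lambda_j-\lambda_k}\quad(j<k),\qquad\frac{\gamma_j^TM\gamma_j}{\alpha}-\frac{\lambda_j\operatorname{tr}M}{\alpha^2}\quad(j<p).$$
This linear map is onto, so Theorem 4.2(b) applies.

The reflection $O_j=I_p-2\gamma_j\gamma_j^T$ preserves $P$ and commutes with $\Sigma$. Hence $\Psi(O_jz)=O_j\Psi(z)O_j$. It follows that each $\Psi_{jk}$ with $j<k$ is uncorrelated with every other $\Psi_{j'k'}$ with $j'\le k'$. This gives the independence in the limit. $\square$

**Proof of Theorem 4.4.** The events $\{T\le1\}$ and $\{T'\le(1+n^{-1/2})^{-1}\}$ are equal. So the sum of the two distances is at least the $Q$-measure of the interval between $(1+n^{-1/2})^{-1}$ and $1$. Since $\sigma>0$, this measure is at least $cn^{-1/2}$. $\square$

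**Proof of Theorem 5.1.** Both variances are continuous in $\Sigma$, so we may take $\Sigma=I_p$. By symmetry it suffices to treat the entry $(1,2)$. Let $G(s)=\int_0^sg$. Then $w(D(z))=G(|z|)^2$ and $w'(D(z))=-2G(|z|)$.

Let $V$ be uniform on the unit sphere. The Funk–Hecke formula for the harmonic polynomial $v_1v_2$ gives, for $|v|=1$,
$$E[V_1V_21\{v^TV\ge t\}]=\kappa(t)v_1v_2,\qquad\kappa(t)=E\Big[\frac{pV_1^2-1}{p-1}1\{V_1\ge t\}\Big].$$
For $0<t<1$, direct integration shows that $\kappa(t)$ is a positive multiple of $t(1-t^2)^{(p-1)/2}$, and $\kappa(t)\le\Pr(V_1\ge t)<1/2$. For $t\ge1$ we have $\kappa(t)=0$.

The $(1,2)$ entries of $\Psi_1(sv)$ and $\Psi(sv)$ are therefore $G(s)^2v_1v_2$ and $\{G(s)^2-\Gamma(s)\}v_1v_2$, where $\Gamma(s)=2E[G(|Z|)\kappa(|Z|/s)]$. For $s>0$,
$$0<\Gamma(s)<G(s)\Pr(|Z|<s)\le2G(s)^2 .$$
Hence $|G(s)^2-\Gamma(s)|<G(s)^2$ for all $s>0$. Squaring and integrating proves the theorem. $\square$
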